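# A First-Derivative Proof of Exponential Convergence for Langevin Dynamics with Skew-Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Langevin dynamics (LD) keeps its stationary distribution when its drift is perturbed by a skew-symmetric matrix. The main theorem of Futami, Iwata, Ueda and Sato states that, for smooth dissipative potentials, the perturbed dynamics converges exponentially in $\chi^2$ divergence with a Poincaré constant no smaller than that of LD. Existing proofs rely on the spectrum or the domain of a non-self-adjoint operator, or on regularity for the Fokker–Planck equation. They also need a Lyapunov criterion to show that the rate is positive. We replace these tools with two short calculations that involve only first derivatives of the test function. The first applies the law of total variance to a short time step. The second integrates along rays and gives an explicit lower bound on the rate. We also determine what remains true when the Poincaré constant is replaced by the spectral gap.

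**Keywords:** Langevin dynamics; non-reversible dynamics; Poincaré inequality; law of total variance

## 1. Introduction

Many sampling algorithms in Bayesian inference discretize a diffusion whose stationary distribution is the posterior. The standard example is Langevin dynamics (LD). Perturbing its drift by a skew-symmetric matrix gives a non-reversible diffusion with the same target, called skew Langevin dynamics (S-LD). A basic question is whether the perturbation can slow convergence.

Hwang, Hwang-Ma and Sheu [2] showed that it cannot; see also [3]. Futami, Iwata, Ueda and Sato [1] formulated this result for the non-convex potentials of [4] in terms of Poincaré constants. Their Theorem 1 introduces the rate on which their later convergence results are built, and it is the subject of this paper.

The formal reason for the theorem is a single integration by parts. The work lies in justifying it for an unbounded drift that is only $C^1$, and in proving that the resulting rate is positive. Earlier treatments refer these two tasks to substantial outside results. We carry out both directly.

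**Contribution 1:** We prove the variance dissipation identity by observing that, in time $h$, the noise moves a sample by order $\sqrt h$ and the drift by order $h$. The drift therefore does not affect the leading term of the conditional variance. The argument needs no Itô formula, no regularity theory and no description of the domain or spectrum of the generator.

**Contribution 2:** We prove the Poincaré inequality by one estimate along rays. This replaces the usual three steps: a Lyapunov function, a Poincaré inequality on a ball, and a perturbation argument.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\pi$ is the $L^2(\pi)$ norm of a scalar or vector function. We write $\mu(f)=\int f\,d\mu$, and use $\pi$ for both the target and its density. $C_b^1$ is the space of bounded $C^1$ functions on $\mathbb R^d$ with bounded gradient. The right derivative is $d^+/dt$.

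## 2. Preliminaries

This section defines the dynamics and the constants to be compared.

### 2.1. LD and Its Skew Perturbation

Let $\pi(x)\propto e^{-\beta U(x)}$ with $\beta>0$. Let $J=-J^\top$ be a real $d\times d$ matrix and let $\alpha\ge0$. S-LD is

$$
dX_t=F(X_t)\,dt+\sigma\,dw_t,\qquad F:=-(I+\alpha J)\nabla U,\qquad \sigma:=\sqrt{2/\beta}, \tag{1}
$$

where $w_t$ is a standard Brownian motion. LD is the case $\alpha=0$. We write $X_t^x$ for the solution started at $x$ and set $P_tf(x):=\mathbb E f(X_t^x)$. When $X_0\sim\mu_0$, the law of $X_t$ is $\mu_t^\alpha$, so that $\mu_t^\alpha(f)=\mu_0(P_tf)$.

### 2.2. Generator and Poincaré Constant

The generator is $\mathcal L_\alpha f:=\lim_{h\downarrow0}(P_hf-f)/h$. Its domain $\mathcal D(\mathcal L_\alpha)$ consists of those $f\in L^2(\pi)$ for which the limit exists in $L^2(\pi)$. This is the operator $F\cdot\nabla+\beta^{-1}\Delta$, but our proof uses only the limit definition. The *Poincaré constant* $m(\alpha)$ is the largest number such that

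$$
m(\alpha)\operatorname{Var}_\pi(f)\le-\beta\int f\,\mathcal L_\alpha f\,d\pi\qquad\text{for all }f\in\mathcal D(\mathcal L_\alpha), \tag{2}
$$

and $m_0:=m(0)$. We measure convergence by $\chi^2(\mu\|\pi):=\|d\mu/d\pi-1\|_\pi^2$, which is $+\infty$ if $\mu$ has no density.

## 3. Theoretical Analysis of S-LD

This section states the theorem and the two lemmas that prove it, and then compares the Poincaré constant with the spectral gap.

### 3.1. Convergence Characterized by the Poincaré Constant

In [1], $U$ is an average of functions $u(\cdot,z)$. The conditions placed there on $u$ imply Assumptions 1–3 below. We keep the same numbering.

**Assumption 1.** *(Regularity) $U\in C^2(\mathbb R^d)$.*

**Assumption 2.** *(Smoothness) $\nabla U$ is $M$-Lipschitz for some $M>0$.*

**Assumption 3.** *(Dissipativity) There are $m>0$ and $b\ge0$ with $x\cdot\nabla U(x)\ge m\|x\|^2-b$ for every $x$.*

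**Assumption 4.** *(Initial law) The density of $\mu_0$ is positive and bounded, and $\int e^{\|x\|^2}d\mu_0<\infty$.*

**Assumption 5.** *(Skew matrix) $\|J\|\le1$.*

**Theorem 1.** *Under Assumptions 1–3, for every initial law $\mu_0$ and every $t\ge0$,*

$$
\chi^2(\mu_t^\alpha\|\pi)\le e^{-2m(\alpha)t/\beta}\,\chi^2(\mu_0\|\pi). \tag{3}
$$

*Moreover, $m(\alpha)\ge m_0>0$. More precisely,*

$$
m(\alpha)=m_0\ \ge\ c_0:=2^{-d}\beta m\,e^{-4M(d+\beta b)/m}. \tag{4}
$$

This contains Theorem 1 of [1], which asserts (3) and $m(\alpha)\ge m_0$ under Assumptions 1–5. The complete proof is in Appendix A.

**Remark 1.** The factor $\beta$ in (2) matches the exponent in (3) and the normalization of [4]. Equations (4) and (5) of [1] omit it, which would put $\beta^2$ in place of $\beta$ in (3). That version follows from Theorem 1 when $\beta\ge1$. It is false when $\beta<1$, by Proposition 1(i) below.

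### 3.2. The Two Ingredients

**Lemma 1.** *Under Assumptions 1–3, $\pi$ is stationary for (1), and every $g\in C_b^1$ satisfies*

$$
\frac{d^+}{dt}\Big|_{t=0}\operatorname{Var}_\pi(P_tg)=-\frac2\beta\|\nabla g\|_\pi^2. \tag{5}
$$

See Appendix A.2 for the proof. Skew symmetry is used only for stationarity. The advantage of $C_b^1$ is that $P_t$ preserves it by elementary ODE theory, so (5) can be applied again at every time.

**Lemma 2.** *Under Assumptions 1–3, $c_0\operatorname{Var}_\pi(f)\le\|\nabla f\|_\pi^2$ for every $f\in C_b^1$.*

See Appendix A.3 for the proof. Lemma 1 shows that the rate does not depend on $\alpha$, and Lemma 2 shows that it is positive.

### 3.3. Poincaré Constant and Spectral Gap

The proof in [1] treats $m(\alpha)$ as the spectral gap of $\mathcal L_\alpha$. For non-reversible dynamics these two numbers can differ, so we also settle that reading. Let $L_0^2$ be the space of complex functions in $L^2(\pi)$ with mean zero, and define

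$$
s(\alpha):=-\beta\sup\{\operatorname{Re}z:\ z\text{ is in the spectrum of }\mathcal L_\alpha\text{ on }L^2_0\}.
$$

**Proposition 1.** *Under Assumptions 1–3, the following hold.*

*(i) If (3) holds with $r$ in place of $m(\alpha)$, for all $t\geq 0$ and all $\mu_0$ satisfying Assumption 4, then $r\le m_0$.*

*(ii) $s(\alpha)\ge m_0$.*

*(iii) For each $r<s(\alpha)$ there is a constant $C_r$ such that $\chi^2(\mu_t^\alpha\|\pi)\le C_re^{-2rt/\beta}\chi^2(\mu_0\|\pi)$ for all $t\geq 0$ and all $\mu_0$.*

The proof is in Appendix B and is not needed for Theorem 1. Thus the comparison with $m_0$ holds under both readings. However, (3) is false with $s(\alpha)$ in the exponent whenever $s(\alpha)>m_0$, and Appendix B.2 gives such an example. Strict acceleration requires the prefactor in (iii), as was already pointed out in [2,3].

## 4. Related Work

This section compares the proofs and credits the ideas we use.

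### 4.1. Relation to Proofs for Non-Reversible Dynamics

The closest work is [2]. Its energy argument, combined with the criterion of [5], is the simplest complete earlier proof that we know. The table shows what each route requires.

| Step | Futami et al. [1] | Hwang et al. [2] with [5] | This paper |
|---|---|---|---|
| Stationarity | Quoted | Quoted from the theory of singular diffusions, including [6] | One short time step |
| Rate comparison | Discrete spectra and an eigenfunction expansion | Stannat's energy inequality on $\mathcal D(\mathcal L_\alpha)$ [6] | Total variance for the same step |
| Positive rate | Quoted from [4], which uses [5] | Lyapunov function, local inequality, perturbation | One estimate along rays |

Lelièvre, Nier and Pavliotis [3] obtain the dissipation identity from the Fokker–Planck equation. This presupposes regularity and decay of its solution. Another route is to construct a core for the generator, as in [7]. We do not shorten the formal calculation behind these arguments. The simplification is that the supporting theory is no longer needed. In exchange, we use the Lipschitz drift assumed in [1], whereas [2] allows singular drifts.

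Identity (5), the passage from it to exponential decay, and the independence of the prefactor-one rate from $\alpha$ are known [2,3]. The interpretation of the carré du champ as an infinitesimal conditional variance is also classical; see [8] for the general theory. Here that interpretation serves as the proof itself. The duality step in Appendix A.4 and the gradient bound in Appendix B are standard and appear, for example, in [9].

### 4.2. Relation to Proofs of the Poincaré Inequality

Bakry, Barthe, Cattiaux and Guillin [5] and Villani [10, Theorem A.1] reduce the inequality on $\mathbb R^d$ to the inequality on a ball. A classical proof on a ball integrates along rays and averages over the base point [11, Lemma 7.16]. We borrow that idea and observe that dissipativity lets it run directly on $\mathbb R^d$, which removes the reduction. Like the bound from [4] quoted in [1], our constant $c_0$ is exponentially small in $d$ and $\beta$. We do not claim that it is sharp.

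## 5. Conclusions

We proved the main theorem of [1] from a short-time variance calculation and an estimate along rays. The proof needs neither the assumption on the initial law nor the bound on $J$. It also shows that the rate in (3) is optimal and does not depend on the skew matrix. A larger spectral gap improves the long-time rate at the cost of a prefactor.

## Appendix A. Proof of Theorem 1

### Appendix A.1. Elementary Background

By Assumption 3, the radial derivative of $U$ at radius $r\ge1$ is at least $mr-b$. By Assumption 2, $\nabla U$ grows at most linearly and $\nabla^2U$ is bounded. Hence $\pi$, $\nabla\pi$ and $\nabla^2\pi$ have Gaussian decay.

The drift $F$ is $C^1$ and $K$-Lipschitz with $K:=M\|I+\alpha J\|$. For each Brownian path, (1) is an ODE for $X_t-\sigma w_t$. It therefore has a unique global solution, which is $C^1$ in $x$. Grönwall's inequality gives

$$
\|\partial_xX_t^x\|\le e^{Kt},\qquad R:=\max_{t\le1}\|F(X_t^x)\|\le C\Big(1+\|x\|+\max_{t\le1}\|w_t\|\Big). \tag{A1}
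$$

Thus $P_tC_b^1\subset C_b^1$ and $R\in L^2(\pi\otimes\mathbb P)$. Uniqueness and the independence of Brownian increments give $P_{t+h}=P_hP_t$.

We also use three textbook facts.

- $C_b^1$ is dense in $L^2(\pi)$ and determines finite signed measures.
- A continuous function whose right derivative is everywhere nonpositive is nonincreasing.
- The domain of the generator of a strongly continuous semigroup is dense and is preserved by the semigroup [12, Section II.1].

### Appendix A.2. Proof of Lemma 1

**Proof.** Let $g\in C_b^1$ and $0<h\le1$. Since $X_h^x=x+\sigma w_h+\int_0^hF(X_t^x)\,dt$, the mean value theorem gives

$$
g(X_h^x)=g(x+\sigma w_h)+h\,\eta_h,\qquad |\eta_h|\le R\sup\|\nabla g\|, \tag{A2}
$$

where $\eta_h\to F(x)\cdot\nabla g(x)$ pointwise as $h\downarrow0$. We take first the mean and then the variance of (A2).

*Mean.* Let $\gamma_t$ be the density of $\sigma w_t$. If $x\sim\pi$, then $x+\sigma w_h$ has density

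$$
\pi*\gamma_h=\pi+\beta^{-1}\int_0^h(\Delta\pi)*\gamma_t\,dt,
$$

because $\partial_t\gamma_t=\beta^{-1}\Delta\gamma_t$. Dominated convergence and integration by parts give

$$
\lim_{h\downarrow0}\frac{\pi(P_hg)-\pi(g)}h=\int\big(\beta^{-1}g\,\Delta\pi+\pi F\cdot\nabla g\big)dx=\int g\,\big(\beta^{-1}\Delta\pi-\nabla\cdot(\pi F)\big)dx.
$$

The last integral vanishes, since $\pi F=\beta^{-1}(I+\alpha J)\nabla\pi$ and $\sum_{i,j}J_{ij}\partial_i\partial_j\pi=0$. Taking $g=P_tf$ with $f\in C_b^1$ shows that the continuous function $t\mapsto\pi(P_tf)$ has right derivative zero everywhere. It is therefore constant, so $\pi$ is stationary.

*Variance.* For $Z\in L^2(\pi\otimes\mathbb P)$, put $N(Z)^2:=\int\operatorname{Var}(Z\mid x)\,d\pi(x)$. Then $N$ is a seminorm, it is bounded by the $L^2(\pi\otimes\mathbb P)$ norm, and it vanishes on functions of $x$ alone. Stationarity and the law of total variance give

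$$
\operatorname{Var}_\pi(g)-\operatorname{Var}_\pi(P_hg)=N\big(g(X_h^x)\big)^2. \tag{A3}
$$

By (A2), and because $w_h$ has the law of $\sqrt h\,w_1$,

$$
\frac{N(g(X_h^x))}{\sqrt h}=N\!\left(\frac{g(x+\sigma\sqrt h\,w_1)-g(x)}{\sqrt h}\right)+O(\sqrt h)\ \longrightarrow\ N\big(\sigma\nabla g(x)\cdot w_1\big)=\sigma\|\nabla g\|_\pi .
$$

The limit holds because the difference quotient is dominated by $\sigma\|w_1\|\sup\|\nabla g\|$. Dividing (A3) by $h$ and using $\sigma^2=2/\beta$ proves (5). □

### Appendix A.3. Proof of Lemma 2

**Proof.** Put $\rho:=\sqrt{(d+\beta b)/(2\beta M)}$. Fix a point $y$ with $\|y\|\le\rho$ and a unit vector $\theta$. For $r\ge0$, the point $y+r\theta$ is within $2\rho$ of $(r+\rho)\theta$. Assumptions 2 and 3 therefore give

$$
\theta\cdot\nabla U(y+r\theta)\ge m(r+\rho)-b/\rho-2M\rho.
$$

Hence $\varphi(r):=(r+\rho)^d\,\pi(y+r\theta)$ satisfies

$$
(\log\varphi)'(r)\le\kappa-\beta m(r+\rho),\qquad \kappa:=(d+\beta b)/\rho+2\beta M\rho .
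$$

Integrating over $[s,s+\tau]$ and using $\kappa\tau-\beta m\tau^2/2\le\kappa^2/(2\beta m)$, we get

$$
\varphi(s+\tau)\le e^{\kappa^2/(2\beta m)}e^{-\beta m(s+\rho)\tau}\varphi(s).
$$

Integration over $\tau\ge0$ then yields

$$
\int_s^\infty r^d\,\pi(y+r\theta)\,dr\le D\,(s+\rho)^{d-1}\pi(y+s\theta),\qquad D:=\frac{e^{\kappa^2/(2\beta m)}}{\beta m}. \tag{A4}
$$

By the Cauchy–Schwarz inequality, $(f(y+r\theta)-f(y))^2\le r\int_0^r\|\nabla f(y+s\theta)\|^2ds$. Polar coordinates about $y$, Tonelli's theorem and (A4) give

$$
\begin{aligned}
\operatorname{Var}_\pi(f)\le\int(f-f(y))^2d\pi
&\le\int_{S^{d-1}}\int_0^\infty\|\nabla f(y+s\theta)\|^2\int_s^\infty r^d\,\pi(y+r\theta)\,dr\,ds\,d\theta\\
&\le D\int\Big(1+\frac\rho{\|x-y\|}\Big)^{d-1}\|\nabla f(x)\|^2\,d\pi(x).
\end{aligned}
$$

Now average over $y$, uniformly in the ball $\|y\|\le\rho$. The weight is nonincreasing in $\|x-y\|$, so its average is largest at $x=0$. There it equals $d\int_0^1(1+\tau)^{d-1}d\tau=2^d-1$. Thus $\operatorname{Var}_\pi(f)\le2^dD\|\nabla f\|_\pi^2$. Since $\kappa^2=8\beta M(d+\beta b)$, we have $2^dD=1/c_0$. □

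### Appendix A.4. Completion of the Proof

**Proof of Theorem 1.** By stationarity and Jensen's inequality, $P_t$ is a contraction semigroup on $L^2(\pi)$. It is strongly continuous, since $P_tf\to f$ as $t\downarrow0$ for $f$ in the dense set $C_b^1$. For $r\in\mathbb R$, consider three statements:

- (a) $\operatorname{Var}_\pi(P_tf)\le e^{-2rt/\beta}\operatorname{Var}_\pi(f)$ for all $f\in L^2(\pi)$ and $t\ge0$.
- (b) $r\operatorname{Var}_\pi(f)\le-\beta\int f\mathcal L_\alpha f\,d\pi$ for all $f\in\mathcal D(\mathcal L_\alpha)$.
- (c) $r\operatorname{Var}_\pi(f)\le\|\nabla f\|_\pi^2$ for all $f\in C_b^1$.

In both (b) and (c), the class of functions is dense and preserved by $P_t$, and the right-hand side equals

$$
-\frac\beta2\,\frac{d^+}{dt}\Big|_{t=0}\operatorname{Var}_\pi(P_tf).
$$

For (b), this follows from stationarity and the definition of $\mathcal L_\alpha$. For (c), it is Lemma 1.

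Differentiating (a) at $t=0$ therefore gives (b) and (c). Conversely, either statement makes the right derivative of $e^{2rt/\beta}\operatorname{Var}_\pi(P_tf)$ nonpositive for $f$ in its class, and (a) follows by density. So the three statements are equivalent.

By definition, $m(\alpha)$ is the largest $r$ in (b). Statement (c) does not involve $\alpha$, and it holds for $r=c_0$ by Lemma 2. This proves (4).

For (3), we may assume $\chi^2(\mu_0\|\pi)<\infty$. For $f\in C_b^1$, stationarity and (a) give

$$
|\mu_t^\alpha(f)-\pi(f)|=\left|\int\big(P_tf-\pi(f)\big)\Big(\frac{d\mu_0}{d\pi}-1\Big)d\pi\right|\le e^{-m(\alpha)t/\beta}\chi^2(\mu_0\|\pi)^{1/2}\|f\|_\pi. \tag{A5}
$$

By the Riesz representation theorem, $\mu_t^\alpha-\pi=q\pi$ for some $q$ with $\|q\|_\pi\le e^{-m(\alpha)t/\beta}\chi^2(\mu_0\|\pi)^{1/2}$. This is (3). □

## Appendix B. The Spectral Gap

### Appendix B.1. Proof of Proposition 1

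**Proof.** *(i)* Fix $t>0$ and $f\in C_b^1$ with $\pi(f)=0$. Put $g:=P_tf$ and choose $\varepsilon>0$ with $\varepsilon\sup|g|\le1/2$. The probability measures

$$
\nu_n\propto(1+\varepsilon g)\min\{1,e^{n-\|x\|^2}\}\,\pi
$$

satisfy Assumption 4. The hypothesis and the Cauchy–Schwarz inequality give

$$
\nu_n(P_tf)\le e^{-rt/\beta}\chi^2(\nu_n\|\pi)^{1/2}\|f\|_\pi.
$$

Letting $n\to\infty$ yields $\varepsilon\|g\|_\pi^2\le e^{-rt/\beta}\varepsilon\|g\|_\pi\|f\|_\pi$. By density, statement (a) of Appendix A.4 holds, so $r\le m_0$.

*(ii)* By (a), the norm of $P_t$ on $L_0^2$ is at most $e^{-m_0t/\beta}$. If $\operatorname{Re}z>-m_0/\beta$, the integral $\int_0^\infty e^{-zt}P_t\,dt$ therefore converges strongly and is a bounded inverse of $z-\mathcal L_\alpha$ on $L_0^2$.

*(iii)* We first show that $P_1$ is compact. Let $f\in C_b^1$ with $\|f\|_\pi\le1$, and put $g:=P_1f$. For $0\le t\le1$ we have $g=P_{1-t}P_tf$, so (A1) and stationarity give $\|\nabla g\|_\pi\le e^K\|\nabla P_tf\|_\pi$. By Lemma 1, the function

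$$
t\mapsto\operatorname{Var}_\pi(P_tf)+\frac{2t}\beta e^{-2K}\|\nabla g\|_\pi^2
$$

is nonincreasing on $[0,1]$. Hence $\|\nabla g\|_\pi^2\le\beta e^{2K}/2$.

Next we use a standard tail estimate of the kind in [5,10]. From $\int\nabla\cdot(xg^2\pi)\,dx=0$ and Assumption 3,

$$
\int(\beta m\|x\|^2-\beta b-d)\,g^2d\pi\le2\int g\,x\cdot\nabla g\,d\pi\le\frac{\beta m}2\int\|x\|^2g^2d\pi+\frac2{\beta m}\|\nabla g\|_\pi^2.
$$

Thus $\int\|x\|^2g^2d\pi$ is bounded uniformly in $f$. The functions $g$ therefore have uniformly small tails in $L^2(\pi)$, and they are bounded in $H^1(B)$ for every ball $B$. The embedding $H^1(B)\subset L^2(B)$ is compact by Rellich's theorem [11]. It follows that $P_1$ is compact.

Each nonzero spectral value $\zeta$ of $P_1$ on $L_0^2$ is consequently an eigenvalue with a finite-dimensional eigenspace. The semigroup preserves this space and acts on it as a matrix exponential. Hence $\zeta=e^z$ for an eigenvalue $z$ of $\mathcal L_\alpha$ on $L_0^2$, and the spectral radius of $P_1$ on $L_0^2$ is at most $e^{-s(\alpha)/\beta}$.

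For $r<s(\alpha)$, the spectral radius formula and contractivity now bound the norm of $P_t$ on $L_0^2$ by a constant times $e^{-rt/\beta}$. Using this bound in (A5) proves (iii). □

### Appendix B.2. An Example with a Strictly Larger Gap

Take $d=2$, $\alpha=\beta=1$, $U(x)=(x_1^2+4x_2^2)/2$ and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Assumptions 1–3 and 5 hold. The target is Gaussian with largest variance $1$, so $m_0=1$ by the Gaussian Poincaré inequality [8].

The matrix $(I+J)\nabla^2U$ has eigenvalues $z_\pm=(5\pm i\sqrt7)/2$. By [13], the spectrum of this Ornstein–Uhlenbeck generator on $L^2(\pi)$ is

$$
\{-n_+z_+-n_-z_-:\ n_\pm=0,1,2,\dots\}.
$$

On $L_0^2$, the value $0$ is excluded by Proposition 1(ii). Hence $s(1)=5/2$, while $m(1)=m_0=1$.

## References

1. Futami, F.; Iwata, T.; Ueda, N.; Sato, I. Accelerated diffusion-based sampling by the non-reversible dynamics with skew-symmetric matrices. *Entropy* **2021**, *23*, 993.
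2. Hwang, C.R.; Hwang-Ma, S.Y.; Sheu, S.J. Accelerating diffusions. *Ann. Appl. Probab.* **2005**, *15*, 1433–1444.
3. Lelièvre, T.; Nier, F.; Pavliotis, G.A. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.* **2013**, *152*, 237–274.
4. Raginsky, M.; Rakhlin, A.; Telgarsky, M. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. In Proceedings of the Conference on Learning Theory, 2017; pp. 1674–1703.
5. Bakry, D.; Barthe, F.; Cattiaux, P.; Guillin, A. A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electron. Commun. Probab.* **2008**, *13*, 60–66.
6. Stannat, W. (Nonsymmetric) Dirichlet operators on $L^1$: Existence, uniqueness and associated Markov processes. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **1999**, *28*, 99–140.
7. Da Prato, G.; Röckner, M. Cores for generators of some Markov semigroups. BiBoS Preprint 10-10-364, Bielefeld University.
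8. Bakry, D.; Gentil, I.; Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*; Springer, 2014.
9. Monmarché, P. $L^2$ geometric ergodicity for the kinetic Langevin process with non-equilibrium steady states. *arXiv* **2025**, arXiv:2501.18004.
10. Villani, C. Hypocoercivity. *Mem. Amer. Math. Soc.* **2009**, *202*, no. 950.
11. Gilbarg, D.; Trudinger, N.S. *Elliptic Partial Differential Equations of Second Order*, 2nd ed.; Springer, 1983.
12. Engel, K.-J.; Nagel, R. *One-Parameter Semigroups for Linear Evolution Equations*; Springer, 2000.
13. Metafune, G.; Pallara, D.; Priola, E. Spectrum of Ornstein–Uhlenbeck operators in $L^p$ spaces with respect to invariant measures. *J. Funct. Anal.* **2002**, *196*, 40–60.
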